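# THE DESCRIPTION LENGTH OF THE RANDOM EFFECTS COVARIANCE: FRACTIONAL MOMENTS OF THE CLUSTER SIZES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Minimum description length (MDL) criteria for linear mixed effects models charge $\frac12\log n$ for each parameter of the random effects covariance, where $n$ is the number of clusters. This paper asks what the covariance really costs when it may be singular and the cluster sizes $n_i$ may be large and unequal. We consider Gaussian models of fixed dimension with bounded parameters, error variance bounded away from zero, well-conditioned designs, and nested sets of cluster-level covariates. If the few largest clusters have comparable sizes, the minimax redundancy and regret are given, up to $O(\log\log\sum_i n_i)$, by a formula in which row $k$ of the Cholesky factor has effective sample size $\sum_i n_i^{\gamma_k}$, with explicit $\gamma_k\in[0,1)$. If all random coefficients have the same cluster-level covariates, we remove the condition on the largest clusters. The answer is then a maximum over ranks, and the Fisher information approximation can be wrong at leading order. We also give a closed-form penalty that attains the first formula and reduces to the usual one for well-conditioned covariances.

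*Key words and phrases:* BIC, effective sample size, linear mixed effects, minimax redundancy, minimum description length, singular covariance.

## 1. Introduction

A description length for a linear mixed effects (LME) model must pay for the covariance $D$ of the random effects. Li, Yao, Craiu and Zou (2014) carried the mixture MDL criteria of Hansen and Yu (2001) over to these models. Finding no tractable mixture over $D$, they plugged in an estimate and added $(s/2)\log n$, where $s$ counts the covariance parameters. They supported this charge by simulation. Their redundancy theorem takes $D$ as known and the cluster sizes as bounded, while their application has 15 sites observed monthly for five years. We ask for which cluster sizes the charge is right, and what replaces it otherwise.

There is a considerable literature on the sample size that belongs in the BIC of a mixed model (Pauler (1998); Jones (2011); Delattre, Lavielle and Poursat (2014); see Müller, Scealy and Welsh (2013) for a review). Closest to our subject, Cho, Wu and Naveiras (2022) evaluated the information determinant at a fixed $D$. At full rank they obtained $\log n$ for covariance and cluster-level parameters, and $\log N$ for the rest, where $N=\sum_i n_i$. For singular $D$ and equal cluster sizes they found a larger penalty. These are expansions at one parameter value. A code has to serve all values at once, including those that approach the boundary as the clusters grow.

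For regular models with identically distributed observations, the cost of such a code is the logarithm of the Jeffreys integral, up to a constant (Clarke and Barron (1994); Rissanen (1996)). Nonasymptotic results are available for Gaussian location models (Mourtada (2023)). They are also available for a univariate normal with bounded mean and variance (Orlitsky and Santhanam (2014)), which corresponds to one random effect, equal cluster sizes and known error variance. We know of no such result for unequal clusters.

Our main contribution is to determine the cost, with an error of order $\log\log N$ uniformly in the cluster sizes, for the bounded and well-conditioned models of Section 2. The answer involves fractional moments. For a random intercept and slope with unknown means, and with the three largest clusters of comparable size, the five parameters cost
$$\log n+\tfrac32\log\sum_i n_i^{2/3}$$
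in place of $\frac52\log n$. When a few clusters dominate, a different formula holds, provided all random coefficients share their cluster-level covariates. That formula can be smaller than the Jeffreys integral predicts. A related failure of local information, for estimation risk, is noted in *Finite-Resolution Information in Gaussian Covariance Sketches* (2026).

Section 2 sets out the model and a criterion, and Section 3 states the results. Section 4 works out several designs, and Section 5 concludes. Proofs are in the Appendix.

## 2. MDL with Unknown Random Effects Covariance

### 2.1. The cost of an unknown parameter

For densities $\{f_\theta:\theta\in\Theta\}$, the minimax redundancy and the minimax regret (Shtarkov (1987)) are
$$R^-=\inf_Q\sup_{\theta\in\Theta}\mathrm E_\theta\log\frac{f_\theta(y)}{Q(y)},\qquad R^+=\log\int\sup_{\theta\in\Theta}f_\theta(y)\,dy,$$
where $Q$ ranges over all densities. Always $R^-\le R^+$. A function $\ell(y)$ is a code length if it satisfies Kraft's inequality $\int e^{-\ell}\le1$. Thus a plug-in length $-\log\sup_\theta f_\theta(y)+\pi$, with $\pi$ free of $y$, is a code length exactly when $\pi\ge R^+$. No code of any form has worst-case redundancy below $R^-$.

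### 2.2. The model and the proposed criterion

We write the LME model (Laird and Ware (1982)) as
$$y_i=U_i\alpha+Z_i(Bw_i+b_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
with independent $b_i\sim N_q(0,D)$ and $\varepsilon_i\sim N(0,\sigma^2I_{n_i})$. Here $\alpha\in\mathbb R^p$ holds the within-cluster fixed effects and $w_i\in\mathbb R^h$ holds the cluster-level covariates.

Row $k$ of the $q\times h$ matrix $B$ has $h_k$ free entries followed by zeros, where $0\le h_1\le\dots\le h_q=h$. The $k$th random coefficient is therefore regressed on $w_i^{(k)}$, the first $h_k$ entries of $w_i$. The case $h=0$ gives centered random effects. Taking $h=1$ and $w_i=1$ gives an unknown mean to any chosen subset of them.

Fix $K\ge2$. The set $\Theta$ consists of those $\theta=(\alpha,B,\sigma^2,D)$ for which the entries of $\alpha$ and $B$ lie in $[-K,K]$, $K^{-1}\le\sigma^2\le K$, and $0\preceq D\preceq KI$.

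Order the clusters so that $n_1\ge\dots\ge n_n$, and put $N_l=\sum_{i\ge l}n_i$. Let $P_i$ be the projection on the columns of $Z_i$. Throughout we assume $n\ge q+h$ and the following.

- **(C1)** For all $i$, $n_i>q$ and $K^{-1}n_iI\preceq Z_i^\top Z_i\preceq Kn_iI$.
- **(C2)** $\sum_iU_i^\top U_i\preceq KNI$ and $\sum_iU_i^\top(I-P_i)U_i\succeq K^{-1}NI$.
- **(C3)** $\|w_i\|\le K$ for all $i$, and $\sum_{i\le j}w_i^{(k)}w_i^{(k)\top}\succeq K^{-1}jI$ whenever $1\le h_k\le j\le n$.

Condition (C3) holds automatically if $h=0$ or $w_i=1$. Positive constants $c$ and $C$ depend only on $p,q,h,K$.

Row $k$ of $B$ and row $k$ of the Cholesky factor of $D$ together contain $d_k=h_k+k$ parameters. The conventional charge is
$$\pi_0=\frac{p+1}{2}\log N+\frac12\sum_{k=1}^qd_k\log n. \tag{2.1}$$
This is half the full-rank penalty of Cho, Wu and Naveiras (2022). Its share for $D$ is the $(s/2)\log n$ of Li et al. (2014).

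We propose a charge that depends on the eigenvalues $\tau_1\ge\dots\ge\tau_q$ of $D$. Put $t_k=\min(N,K/\tau_k)$ and $M(u)=\sum_i\min(n_i,u)$, and define
$$\operatorname{pen}(D)=\frac{p+1}{2}\log N+\sum_{k=1}^q\Big\{\frac{d_k}{2}\log M(t_k)-\frac{q-k+1}{2}\log t_k+2\log\log(3t_k)\Big\},$$
$$\ell(y)=\inf_{\theta\in\Theta}\{-\log f_\theta(y)+\operatorname{pen}(D)\}. \tag{2.2}$$
Penalized lengths of this general type go back to Barron and Cover (1991); see also Grünwald (2007).

## 3. Theoretical Results

Define
$$\gamma_k=\Big(1-\frac{q-k+1}{d_k}\Big)_+,\qquad \Gamma=\frac{p+1}{2}\log N+\frac12\sum_{k=1}^qd_k\log\sum_{i=1}^nn_i^{\gamma_k}.$$

**Theorem 1.** *Under (C1)–(C3),*
$$\Gamma-C\log\frac{n_1}{n_{q+h}}-C\log\log(3n)\le R^-\le R^+\le\Gamma+C\log\log(3N).$$
*In particular, if $n_1/n_{q+h}$ is bounded, then $R^-$ and $R^+$ both equal $\Gamma+O(\log\log 3N)$.*

The exponents arise from a trade-off. If the $k$th Cholesky pivot is of order $1/u$, then cluster $i$ measures row $k$ with precision $\min(n_i,u)$. This contributes a factor $M(u)^{d_k/2}$ to the number of distinguishable distributions. A small pivot also has a short range, and it makes a weak regressor in each of the $q-k$ later rows. This contributes $u^{-(q-k+1)/2}$. Maximizing the product over $u$ gives the fractional moment.

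The term $\log(n_1/n_{q+h})$ cannot be dropped. However large a cluster is, it reveals only one vector $b_i$, and so it cannot resolve all the coefficients in a row. To describe this effect, let
$$\Gamma_r=\frac{p+1}{2}\log N+\frac12\sum_{k\le r}d_k\log\sum_{i\ge h+r}n_i^{\gamma_k}+\frac12\sum_{k>r}\ \sum_{l=1}^{h_k+r}\log N_l,\qquad 0\le r\le q.$$

**Theorem 2.** *Under (C1)–(C3), $R^-\ge\max_r\Gamma_r-C\log\log(3n)$. If also $h_1=\dots=h_q$, then, with no further condition on the cluster sizes,*
$$\max_{0\le r\le q}\Gamma_r-C\log\log(3n)\le R^-\le R^+\le\max_{0\le r\le q}\Gamma_r+C\log\log(3N).$$

Here $\Gamma_r$ is attained by matrices of rank $r$. Its last term pays for the directions in which the random coefficients do not vary. The $l$th coefficient of such a direction is learned from all but the $l-1$ largest clusters. Since $\Gamma_r\ge\frac12\log N$, the remainders are of lower order whenever $N\to\infty$, even if $n$ is fixed.

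The Fisher information approximation misses this effect. Let $\mathcal I(\theta)$ be the information matrix of the whole sample.

**Proposition 1.** *Under (C1)–(C2) with $h=0$,*
$$\log\int_\Theta|\mathcal I(\theta)|^{1/2}d\theta\ge\Gamma-C\log\log(3n).$$

The last result justifies the criterion (2.2).

**Theorem 3.** *Under (C1)–(C3), $\ell(y)+C$ is a code length for some $C$, and its regret against $f_\theta$ is at most $\operatorname{pen}(D)+C$. Moreover:*

1. *$\operatorname{pen}(D)\le\Gamma+C\log\log(3N)$ on $\Theta$.*
2. *If $D\succeq\epsilon I$ with $\epsilon>0$, then $|\operatorname{pen}(D)-\pi_0|$ is bounded by a constant depending only on $p,q,h,K,\epsilon$.*

So when $n_1/n_{q+h}$ is bounded, a single code is minimax up to $O(\log\log 3N)$ and pays only the conventional price at well-conditioned $D$.

## 4. Examples

Table 1 lists the exponents for some common models. In every model $\gamma_q=1-1/(q+h)$ is the largest.

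Table 1. Row sizes and exponents.

| $q$ | Means of the random coefficients | $(d_k)$ | $(\gamma_k)$ |
|---|---|---|---|
| 1 | zero | 1 | 0 |
| 1 | unknown | 2 | 1/2 |
| 2 | zero | 1, 2 | 0, 1/2 |
| 2 | unknown | 2, 3 | 0, 2/3 |
| 3 | zero | 1, 2, 3 | 0, 0, 2/3 |
| 3 | unknown | 2, 3, 4 | 0, 1/3, 3/4 |

**When the conventional charge is right.** Suppose $n_1/n_{q+h}$ is bounded, and put $\varrho=n^{-1}\sum_in_i^{1-1/(q+h)}$. Then
$$\frac{d_q}{2}\log\varrho\le\Gamma-\pi_0\le\frac12\sum_kd_k\log\varrho.$$
By Theorem 1, $\pi_0$ equals $R^\pm$ to first order if and only if $\log\varrho=o(\log N)$. This covers bounded cluster sizes, and confirms the charge of Li et al. (2014) in that case. If instead $\varrho\ge N^\epsilon$ for some fixed $\epsilon>0$, the plug-in length with penalty $\pi_0$ violates Kraft's inequality by a positive power of $N$.

**Power laws.** Let $n_i=q+\lceil(n/i)^{1/\omega}\rceil$ with $\omega>0$ fixed. Then
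$$R^\pm=\pi_0+\frac12\sum_kd_k\Big(\frac{\gamma_k}{\omega}-1\Big)_+\log n+O(\log\log n).$$
The conventional charge survives down to $\omega=1-1/(q+h)$, although the mean cluster size is already unbounded at $\omega=1$. There is a further change of regime at each smaller positive $\gamma_k$.

**Equal sizes.** Let $n_i=m$, and let $a$ of the $q$ random coefficients have an unknown mean. Summing $d_k\gamma_k=(h_k+2k-q-1)_+$ gives
$$\Gamma=\pi_0+\tfrac12\big\{\lfloor q^2/4\rfloor+\min(a,\lceil q/2\rceil)\big\}\log m.$$
The term $\lfloor q^2/4\rfloor$ reflects the growth of the classical invariant measure on covariance matrices (Muirhead (1982)). The other term matters for selecting fixed effects. Each of the first $\lceil q/2\rceil$ means adds $\frac12\log N$ to $\Gamma$, and each later one adds only $\frac12\log n$.

For a sense of scale, take $n=15$, $m=60$ and $q=6$, roughly the dimensions of the EPA application in Li et al. (2014). The conventional charge for $D$ is 28.4 nats, and the term $\frac12\lfloor q^2/4\rfloor\log m$ is 18.4. These figures are leading terms only.

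**One dominant cluster.** Let $q=3$, $h=0$, $n_1=n^3$, and $n_i=4$ for $i\ge2$. Omit the common term $\frac{p+1}2\log N$, and measure in units of $\log n$ to first order. Then $\Gamma_0,\dots,\Gamma_3$ equal $0,\,3.5,\,3.5,\,3$, so the true cost is $3.5$ by Theorem 2. The conventional charge is $3$. By Proposition 1, the Fisher information approximation is at least $4.5$. Both are wrong at leading order, in opposite directions.

## 5. Conclusion

Within the class studied here, the description length of the random effects covariance depends on the cluster sizes through finitely many power sums. The charge $(s/2)\log n$ is adequate for well-conditioned $D$. Over a set that includes singular $D$, it requires a moment condition.

The dimensions are fixed and the constants are not explicit, so (2.2), like BIC, is specified only up to a bounded term. We have not studied its numerical performance. If the $h_k$ are unequal and a few clusters dominate, our upper and lower bounds need not match. Designs with $n_i\le q$, which are common for sparse functional data, are not covered.

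## Appendix: Derivations and Technical Proofs

For $\mathcal A\subset\Theta$, put $\mathcal S(\mathcal A)=\int\sup_{\theta\in\mathcal A}f_\theta$. This quantity is subadditive in $\mathcal A$ and invariant under invertible affine maps of the data.

Let $V_i=(Z_i^\top Z_i)^{-1}$, $G_i=V_iZ_i^\top U_i$ and $z_i=V_iZ_i^\top y_i$. Let $y_i^\perp$ be the coordinates of $(I-P_i)y_i$ in an orthonormal basis of the range of $I-P_i$. The vectors $z_i$ and $y_i^\perp$, $1\le i\le n$, are all independent, and
$$z_i\sim N(Bw_i+G_i\alpha,\ D+\sigma^2V_i).$$
The vector $y_i^\perp$ has mean linear in $\alpha$ and covariance $\sigma^2I_{n_i-q}$. By (C1) and (C2), the eigenvalues of $V_i$ are of order $1/n_i$, and $\sum_in_i\|G_ix\|^2\le CN\|x\|^2$. We often use the fact that a $q\times q$ unit lower triangular matrix with entries in $[-1,1]$ has bounded norm and bounded inverse.

### A.1. Derivation of the code length bounds

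**Lemma 1.** *Let $\mu_t$ and $\Sigma_t=\Sigma_t^\top$ be real polynomial functions of $t\in\mathbb R^d$, with $\Sigma_0\succ0$. Suppose that, for all complex $t$ with $\max_l|t_l|\le2$,*
$$\|\Sigma_0^{-1/2}(\Sigma_t-\Sigma_0)\Sigma_0^{-1/2}\|_F\le1/4,\qquad\|\Sigma_0^{-1/2}(\mu_t-\mu_0)\|\le1.$$
*Then the $N(\mu_t,\Sigma_t)$ densities $\phi_t$ satisfy $\int\sup_{t\in[-1,1]^d}\phi_t\le C_02^d$, where $C_0$ is an absolute constant.*

**Proof.** We may take $\mu_0=0$ and $\Sigma_0=I$. Write $\Sigma_t^{-1}=I+H$, so that $\|H\|_F\le1/3$. Up to the usual power of $2\pi$,
$$\phi_t(x)=\exp\{\tfrac12\operatorname{tr}\log(I+H)-\tfrac12(x-\mu_t)^\top(I+H)(x-\mu_t)\}.$$
This expression is holomorphic in $t$ near the closed polydisc of radius 2. Completing the square in the real part of the exponent, and using $\|\mu_t\|\le1$, gives
$$\int|\phi_t|\le C_0'\exp\{\tfrac12\operatorname{Re}\operatorname{tr}\log(I+H)-\tfrac12\operatorname{tr}\log(I+\operatorname{Re}H)\}.$$
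Both traces are within $\|H\|_F^2$ of $\operatorname{tr}\operatorname{Re}H$, so the right side is bounded by an absolute constant. By Cauchy's formula, $\sup_{t\in[-1,1]^d}\phi_t(x)$ is at most $2^d$ times the average of $|\phi_t(x)|$ over the torus $|t_l|=2$. Integrating over $x$ proves the lemma. ∎

A *cell* is specified by a permutation of the $q$ coordinates, an integer $0\le r\le q$, and numbers $1=u_0\le u_1\le\dots\le u_r\le\nu$. It consists of those $\theta\in\Theta$ for which, after the permutation,
$$D=L\Lambda L^\top,\qquad\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r,S),\qquad \frac K{2u_k}\le\lambda_k\le\frac K{u_k}.$$
Here $S\succeq0$ has diagonal entries at most $K/\nu$. The matrix $L$ is unit lower triangular with entries in $[-1,1]$, and its last $q-r$ columns are those of the identity.

**Lemma 2.** *Let $0\le g\le n$ satisfy $N_{g+1}\le\nu$, where $N_{n+1}=0$. Put $m_k=u_k+\sum_{i>g}\min(n_i,u_k)$. Then the cell $\mathcal A$ satisfies*
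$$\mathcal S(\mathcal A)^2\le CN^{p+1}\prod_{k\le r}\frac{m_k^{d_k}}{u_k^{q-k+1}}\ \prod_{k>r}\nu^{h_k+r}\ \prod_{i\le g}\Big(1+\frac{n_i}{\nu}\Big)^{q-r}.$$

**Proof.** Apply the permutation to the $z_i$ and keep the same symbols. For $k>r$ set $u_k=\nu$ and define $m_k$ by the same formula, so that $m_k\le2\nu$. Write $v_{ik}=\min(n_i,u_k)$. The $m_k$ are nondecreasing, and $u_j\le m_k$ for $j\le k$.

*Step 1: a covering.* Let $\delta\in(0,1)$ be a constant, fixed in Step 2. Given a center $(\alpha_0,\sigma_0^2,\Lambda_0,L_0,B_0)$, put $A=L_0^{-1}L-I$ and $F=L_0^{-1}(B-B_0)$. The *box* around this center is defined by
$$\begin{gathered}|\alpha_j-\alpha_{0j}|,\ |\sigma^2-\sigma_0^2|\le\delta N^{-1/2},\qquad|\lambda_k-\lambda_{0k}|\le\delta(u_km_k)^{-1/2},\qquad|(S-S_0)_{kj}|\le\delta/\nu,\\ |A_{kj}|\le\delta(u_j/m_k)^{1/2}\quad(j\le r,\ j<k),\qquad|F_{kl}|\le\delta m_k^{-1/2}.\end{gathered}\tag{A.1}$$
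Each component of a center is taken from the range allowed for it in the cell. The other entries of $A$ then vanish.

Ordinary grids give $CN^{(p+1)/2}\prod_{k\le r}(m_k/u_k)^{1/2}$ choices of $(\alpha_0,\sigma_0^2,\Lambda_0)$.

Choose the columns of $L_0$ in the order $j=r,\dots,1$. Below the diagonal, column $j$ of $A$ is obtained by multiplying column $j$ of $L-L_0$ by the inverse of the trailing $(q-j)\times(q-j)$ block of $L_0$. That block has already been chosen. Gridding the bounded image of $[-1,1]^{q-j}$ under its inverse gives $C\prod_{k>j}(m_k/u_j)^{1/2}$ choices for column $j$.

Column $l$ of $B$ ranges over a bounded subset of a subspace of dimension $a_l=\#\{k:h_k\ge l\}$. Its image under $\operatorname{diag}(m_k^{1/2})L_0^{-1}$ lies in an $a_l$-dimensional ellipsoid with semi-axes at most $Cm_q^{1/2},\dots,Cm_{q-a_l+1}^{1/2}$. Hence $C\prod_{k:h_k\ge l}m_k^{1/2}$ choices suffice for that column.

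Multiplying these counts, the cell is covered by a number of boxes whose square is at most
$$CN^{p+1}\prod_{k\le r}m_k^{d_k}u_k^{-(q-k+1)}\prod_{k>r}\nu^{h_k+r}.\tag{A.2}$$

*Step 2: the residuals and the clusters $i>g$.* Fix a box, and put $\tilde z_i=L_0^{-1}(z_i-B_0w_i-G_i\alpha_0)$. Its mean is $Fw_i+L_0^{-1}G_i(\alpha-\alpha_0)$. Its covariance is
$$\Lambda_0+\Delta+\sigma^2L_0^{-1}V_iL_0^{-\top},\qquad\Delta=(\Lambda-\Lambda_0)+A\Lambda+\Lambda A^\top+A\Lambda A^\top.$$
Let the coordinates in (A.1) be complex, with twice the stated bounds. Then $|\lambda_j|\le C/u_j$. For $j\le k$ we get $|(A\Lambda)_{kj}|\le C\delta(u_jm_k)^{-1/2}$ and $|(A\Lambda A^\top)_{kj}|\le C\delta^2(m_jm_k)^{-1/2}$. Therefore
$$|\Delta_{kj}|\le C\delta(u_jm_k)^{-1/2},\qquad j\le k.\tag{A.3}$$

For $i>g$ we have $n_i\le\nu$, so the covariance of $\tilde z_i$ at the center is at least $c\operatorname{diag}(v_{ik}^{-1})$. In the norms of Lemma 1, the squared perturbations due to $\Delta$ and $F$ are thus at most
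$$C\sum_{j\le k}\sum_{i>g}v_{ij}v_{ik}|\Delta_{kj}|^2\le C\delta^2,\qquad C\sum_{k,l}\sum_{i>g}v_{ik}|F_{kl}|^2\le C\delta^2.$$
Here we used $v_{ij}\le u_j$ and $\sum_{i>g}v_{ik}\le m_k$. Now include all the $y_i^\perp$ in the data vector. The squared perturbations due to $\alpha$ and $\sigma^2$ are at most $CN\|\alpha-\alpha_0\|^2$ and $CN|\sigma^2-\sigma_0^2|^2$, and both are $O(\delta^2)$.

Fix $\delta$ small enough for Lemma 1 to apply. Then the supremum over the box of the joint density of all the $y_i^\perp$ and the $\tilde z_i$, $i>g$, has integral at most $C$.

*Step 3: the clusters $i\le g$.* Let $\theta$ lie in both the cell and the box. By (A.3), the covariance of $\tilde z_i$ is at most $C\operatorname{diag}(v_{ik}^{-1})$. Its determinant is
$$|\Lambda+\sigma^2L^{-1}V_iL^{-\top}|\ge c\,n_i^{-(q-r)}\prod_{k\le r}v_{ik}^{-1}.$$
Its mean $\mu$ satisfies $\sum_kv_{ik}\mu_k^2\le C$, because $v_{ik}\le m_k$ and $n_i\|G_i(\alpha-\alpha_0)\|^2\le C$. Uniformly in $\theta$, its density at $x$ is therefore at most
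$$Cn_i^{(q-r)/2}\prod_{k\le r}v_{ik}^{1/2}\exp\Big(-c\sum_{k=1}^qv_{ik}x_k^2\Big).$$
This function has integral at most $C(1+n_i/\nu)^{(q-r)/2}$.

The supremum of a product is at most the product of the suprema. Combining Steps 2 and 3 with (A.2) proves the lemma. ∎

**Lemma 3.** *For every $0\le r\le q$, $R^-\ge\Gamma_r-C\log\log(3n)$.*

**Proof.** We use the standard fact that $R^-$ is at least the mutual information between $\theta$ and $y$ under any prior (Haussler and Opper (1997)). We also use the following inequality. Suppose $\vartheta$ is uniform on a box of volume $\mathrm{vol}$ and of bounded dimension. Suppose the statistics $\hat\vartheta$ and $J\succ0$ satisfy $\mathrm E(\hat\vartheta-\vartheta)^\top J(\hat\vartheta-\vartheta)\le C$. Bounding the conditional entropy of $\vartheta$ by its cross-entropy with $N(\hat\vartheta,J^{-1})$ gives
$$\mathrm{MI}(\vartheta;\text{data})\ge\log\mathrm{vol}+\tfrac12\mathrm E\log|J|-C.\tag{A.4}$$

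*Step 1: the scales.* Let $k\le r$. If $\gamma_k=0$, put $i_k=n$ and $u_k=1$. Otherwise let $i_k$ maximize $i\,n_i^{\gamma_k}$ over $h+r\le i\le n$, and put $u_k=n_{i_k}$. In both cases $n_i\ge u_k$ for $i\le i_k$.

The positive $\gamma_k$ increase strictly with $k$. If $j<k$ and $\gamma_j>0$, multiplying the two maximizing inequalities gives $n_{i_j}\le n_{i_k}$, and the inequality for $j$ then gives $i_j\ge i_k$. Thus $i_1\ge\dots\ge i_r\ge h+r$. We also have
$$i_ku_k^{\gamma_k}\ge\frac{\sum_{i\ge h+r}n_i^{\gamma_k}}{\log(en)},\qquad\sum_{i=l}^{i_k}n_i\ge\frac{cN_l}{\log(en)}\quad(1\le l\le h+r).\tag{A.5}$$
Both are immediate if $\gamma_k=0$. Otherwise, the first follows by summing $n_i^{\gamma_k}\le i_ku_k^{\gamma_k}/i$. For the second, $\gamma_k<1$ gives $in_i\le i_ku_k$ for $i>i_k$, so $\sum_{i>i_k}n_i\le i_ku_k\log n$. On the other hand, $\sum_{i=l}^{i_k}n_i\ge(i_k-l+1)u_k\ge i_ku_k/l$.

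*Step 2: the prior.* Let $D=L\Lambda L^\top$, with $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r,0,\dots,0)$ and $L$ of the form used for cells. Put $\epsilon_0=1/(4q)$. Draw independently and uniformly:

- the entries of $\alpha$ from $[-1,1]$, and $\sigma^2$ from $[1,2]$;
- the free entries of $B$ and $L$ from $[-\epsilon_0,\epsilon_0]$;
- $\lambda_k$ from $[\epsilon_0/(2u_k),\epsilon_0/u_k]$.

Since $\|L\|\le5/4$, this prior is supported in $\Theta$. Let $\vartheta_k$ collect the $h_k+k'$ free entries in row $k$ of $B$ and $L$, where $k'=\min(k-1,r)$. Apply the chain rule for mutual information in the order
$$\alpha,\ \sigma^2,\ \vartheta_1,\lambda_1,\ \dots,\ \vartheta_r,\lambda_r,\ \vartheta_{r+1},\dots,\vartheta_q.$$
In each term, the earlier blocks are treated as known.

Least squares on the $y_i^\perp$ estimates $\alpha$ with mean squared error $O(1/N)$. Given $\alpha$, the $N-nq\ge N/(q+1)$ residuals do the same for $\sigma^2$. By (A.4), the first two terms total at least $\frac{p+1}2\log N-C$.

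*Step 3: each row is a regression.* We read the Cholesky rows as regressions, as in Pourahmadi (1999), but must allow for noisy regressors. Write
$$z_i-G_i\alpha=Bw_i+L\xi_i+\eta_i,\qquad\xi_i\sim N(0,\Lambda),\quad\eta_i\sim N(0,\sigma^2V_i).$$
Put $e_i=L^{-1}(z_i-G_i\alpha-Bw_i)=\xi_i+L^{-1}\eta_i$. Its first $j$ coordinates can be computed from $z_i$, $\alpha$ and $\vartheta_1,\dots,\vartheta_j$.

Given the blocks before $\vartheta_k$, we therefore observe
$$\Big(\xi_{i1},\dots,\xi_{ik'},\ (Bw_i)_k+\sum_{j\le k'}L_{kj}\xi_{ij}+\xi_{ik}\Big)$$
plus independent Gaussian noise. The noise covariance is known and at most $\kappa I/n_i$, for a constant $\kappa$. Add further independent noise to make it exactly $\kappa I/n_i$; this cannot increase the information. Call the result $(\tilde e_{i1},\dots,\tilde e_{ik'},\tilde y_i)$, and set
$$x_{ij}=\frac{\lambda_j}{\lambda_j+\kappa/n_i}\,\tilde e_{ij},\qquad x_i=(w_i^{(k)\top},x_{i1},\dots,x_{ik'})^\top.$$
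Given $\theta$, the $x_{ij}$ are independent centered normals, and $\operatorname{var}(x_{ij})\ge c/u_j$ for $i\le i_j$. The difference $\xi_{ij}-x_{ij}$ is independent of $x_i$ and has variance at most $\kappa/n_i$. Hence
$$\tilde y_i=\vartheta_k^\top x_i+\zeta_i,$$
where the $\zeta_i$ are independent, centered, and independent of the regressors, with $\operatorname{var}(\zeta_i)\le C/v_i$. Here $v_i=\min(n_i,u_k)$ if $k\le r$, and $v_i=n_i$ if $k>r$.

Weighted least squares now satisfies the hypothesis of (A.4) with $J=\sum_iv_ix_ix_i^\top$. So $\vartheta_k$ contributes at least $\frac12\mathrm E\log|J|-C$.

*Step 4: the determinant.* We claim that $J\succ0$ almost surely and
$$\mathrm E\log|J|\ge\sum_{l\le h_k}\log\sum_{i=l}^nv_i+\sum_{j\le k'}\log\Big(\frac1{u_j}\sum_{i=h_k+j}^{i_j}v_i\Big)-C.\tag{A.6}$$

If $h_k\ge1$, let $J_0=\sum_iv_iw_i^{(k)}w_i^{(k)\top}$ and $W=(w_1^{(k)},\dots,w_{h_k}^{(k)})$. By (C3), $W$ and $W^{-1}$ are bounded. Since the $v_i$ are nonincreasing, summation by parts and (C3) give $J_0\succeq c(\sum_{i\ge h_k}v_i)I$. Also $J_0\succeq W\operatorname{diag}(v_1,\dots,v_{h_k})W^\top$. Averaging these two bounds yields
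$$|J_0|\ge c\prod_{l\le h_k}\Big(v_l+\sum_{i\ge h_k}v_i\Big)\ge c\prod_{l\le h_k}\sum_{i\ge l}v_i.$$
If $h_k=0$, put $|J_0|=1$.

Next, $|J|=|J_0|\prod_{j\le k'}\|Q_jX_j\|^2$. Here $X_j=(v_i^{1/2}x_{ij})_{i\le n}$, and $Q_j$ projects orthogonally to the $h_k+j-1$ preceding columns of the weighted design. The projection $Q_j$ is independent of $X_j$. Its diagonal entries lie in $[0,1]$, and $\sum_i\{1-(Q_j)_{ii}\}\le h_k+j-1$. Consequently
$$\mathrm E(\|Q_jX_j\|^2\mid Q_j)\ge\frac c{u_j}\sum_{i\le i_j}(Q_j)_{ii}v_i\ge\frac c{u_j}\sum_{i=h_k+j}^{i_j}v_i.$$
For any nonzero centered Gaussian vector $Y$, concavity of the logarithm gives $\mathrm E\log\|Y\|^2\ge\log\mathrm E\|Y\|^2+\mathrm E\log\chi_1^2$. This proves (A.6).

*Step 5: summation.* Let $k\le r$. Each sum of the $v_i$ in (A.6) is at least $ci_ku_k$, because $i_j\ge i_k\ge h+r$. So $\vartheta_k$ contributes at least
$$\frac{d_k-1}2\log(i_ku_k)-\frac12\sum_{j<k}\log u_j-C.$$
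Given $\vartheta_k$, the $e_{ik}$ with $i\le i_k$ are independent centered normals. Their variances are $\lambda_k$ plus known terms of order at most $1/u_k$. Averaging their squares and subtracting the known terms estimates $\lambda_k$ with mean squared error at most $C/(i_ku_k^2)$. By (A.4), $\lambda_k$ contributes at least $\frac12\log i_k-C$.

Let $k>r$. By (A.5) and (A.6), $\vartheta_k$ contributes at least
$$\frac12\sum_{l\le h_k+r}\log N_l-\frac12\sum_{j\le r}\log u_j-C\log\log(3n).$$

In the total, $\frac12\log i_k$ has coefficient $d_k$, and $\frac12\log u_k$ has coefficient $d_k-1-(q-k)$. The latter equals $d_k\gamma_k$ unless $\gamma_k=0$, in which case $u_k=1$. These terms therefore sum to $\frac12\sum_{k\le r}d_k\log(i_ku_k^{\gamma_k})$. The first inequality in (A.5) completes the proof. ∎

### A.2. Technical proofs of main theorems

For $\theta\in\Theta$, factor $D$ by the Cholesky algorithm, pivoting at each step on the largest remaining diagonal entry. The multipliers lie in $[-1,1]$, and the pivots satisfy $K\ge\lambda_1\ge\dots\ge\lambda_q\ge0$. After $r$ steps, the Schur complement has diagonal entries at most $\lambda_{r+1}$. Let $u_k$ be the largest power of two not exceeding $K/\lambda_k$, with $u_k=\infty$ if $\lambda_k=0$.

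Since $\min(n_i,u)\le n_i^{\gamma_k}u^{1-\gamma_k}$ and $d_k(1-\gamma_k)\le q-k+1$, every $u\ge1$ and every index set $T$ satisfy
$$\Big\{\sum_{i\in T}\min(n_i,u)\Big\}^{d_k}u^{-(q-k+1)}\le\Big(\sum_{i\in T}n_i^{\gamma_k}\Big)^{d_k}.\tag{A.7}$$

**Proof of Theorem 1.** For the lower bound, use Lemma 3 with $r=q$, together with
$$\sum_{i=1}^nn_i^{\gamma_k}\le(q+h)\frac{n_1}{n_{q+h}}\sum_{i\ge q+h}n_i^{\gamma_k}.$$

For the upper bound, assign $\theta$ to the cell with $r=\#\{k:u_k\le N\}$ and $\nu=N$. At most $C(\log 3N)^q$ cells occur. Apply Lemma 2 with $g=0$. For $k\le r$ we have $M(u_k)\ge\min(u_k,N)=u_k$, so $m_k\le2M(u_k)$. Reset $u_k=N$ for $k>r$, and note that $M(N)=N$ and
$$\sum_{k>r}\{d_k-(q-k+1)\}=\sum_{k>r}(h_k+r).$$
Each cell $\mathcal A$ thus satisfies
$$\mathcal S(\mathcal A)^2\le CN^{p+1}\prod_{k=1}^qM(u_k)^{d_k}u_k^{-(q-k+1)}.\tag{A.8}$$
By (A.7), the right side is at most $Ce^{2\Gamma}$. Summing $\mathcal S(\mathcal A)$ over the cells gives the result. ∎

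**Proof of Theorem 2.** The lower bound is Lemma 3.

Now suppose all $h_k=h$. Let $r$ be the largest $j\in\{1,\dots,q\}$ with $u_j\le N_{h+j}$, and let $r=0$ if there is none. Put $g=h+r$ and $\nu=\max(u_r,N_{g+1})$, with $u_0=1$. If $r<q$, then $u_{r+1}\ge\nu$. So $\theta$ belongs to the corresponding cell, and Lemma 2 applies. Again at most $C(\log3N)^q$ cells occur.

For $k\le r$ we have $u_k\le N_g$, so $m_k\le2\sum_{i\ge g}\min(n_i,u_k)$. By (A.7), the $k$th factor in the first product of Lemma 2 is at most $C(\sum_{i\ge g}n_i^{\gamma_k})^{d_k}$. If $g\ge1$, then $\nu\le N_g$, and the other two products combine to give
$$\prod_{i\le g}(\nu+n_i)^{q-r}\le\prod_{i\le g}(2N_i)^{q-r}.$$
If $g=0$, both products equal one. Hence $\mathcal S(\mathcal A)\le Ce^{\Gamma_r}$, and summing over the cells finishes the proof. ∎

**Proof of Proposition 1.** The information in the $y_i^\perp$ concerns only $(\alpha,\sigma^2)$ and has determinant at least $cN^{p+1}$. Taking a Schur complement gives $|\mathcal I|\ge cN^{p+1}|\mathcal I_{DD}|$.

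Choose $i_k$ and $u_k$ as in Lemma 3 with $r=q$, but maximize over all $1\le i\le n$. The first inequality in (A.5) then holds with the full sum. Restrict the integral to the support of the prior constructed there. The map $(L,\Lambda)\mapsto D$ has Jacobian $\prod_k\lambda_k^{q-k}$, so the matrices $D$ in this support fill a set of volume at least $c\prod_ku_k^{-(q-k+1)}$.

At such a $D$, the information in the direction $L\Delta L^\top$, for symmetric $\Delta$, is
$$\frac12\sum_i\operatorname{tr}\big[\{(\Lambda+\sigma^2L^{-1}V_iL^{-\top})^{-1}\Delta\}^2\big]\ge c\sum_{j\le k}\Delta_{kj}^2\sum_i\min(n_i,u_j)\min(n_i,u_k)\ge c\sum_{j\le k}i_ku_ju_k\Delta_{kj}^2.$$
The map $\Delta\mapsto L\Delta L^\top$ has determinant one, so $|\mathcal I_{DD}|\ge c\prod_ki_k^ku_k^{q+1}$. The integral is therefore at least
$$cN^{(p+1)/2}\prod_k(i_k^ku_k^{2k-q-1})^{1/2}=cN^{(p+1)/2}\prod_k(i_ku_k^{\gamma_k})^{k/2}.$$
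The proposition follows from (A.5). ∎

**Proof of Theorem 3.** Use the cells from the proof of Theorem 1, with $u_k=N$ for $k>r$. Since $L$ and $L^{-1}$ are bounded, the ordered eigenvalues of $D$ and $\Lambda$ agree up to constant factors. So $c\le t_k/u_k\le C$ throughout each cell. Also $M(u)\le M(au)\le aM(u)$ for $a\ge1$. By (A.8),
$$\mathcal S(\mathcal A)\sup_{\mathcal A}e^{-\operatorname{pen}(D)}\le C\prod_{k\le r}\{\log(3u_k)\}^{-2}.$$
The series $\sum_{j\ge0}\{\log(3\cdot2^j)\}^{-2}$ converges. Summing over the cells therefore gives $\int e^{-\ell}\le C$, so $\ell$ plus a constant is a code length. The regret bound is immediate from (2.2).

Statement 1 follows from (A.7) and $1\le t_k\le N$. For statement 2, $D\succeq\epsilon I$ gives $1\le t_k\le K/\epsilon$, and hence $n\le M(t_k)\le nK/\epsilon$. ∎
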